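# Kernel Metrics on Probability Measures: Characteristic Kernels, Tight Witnesses and a Short Proof of a Corrected Metrization Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum mean discrepancy (MMD) compares probability measures through their embeddings into a reproducing kernel Hilbert space (RKHS). Simon-Gabriel and Schölkopf (2018, Thm. 12) stated that, for bounded kernels on a locally compact Hausdorff space, the MMD metrizes weak convergence exactly when the kernel is continuous and characteristic. That statement is false, so no proof of it can be given. Simon-Gabriel et al. (2023) refuted it and proved a replacement for compact spaces and for kernels that vanish at infinity.

We make three contributions. First, we correct the statement under its original hypotheses, by adding one sign constraint to the definition of a characteristic kernel. Second, we prove the corrected theorem in three short steps from textbook facts. The two characterizations of 2023 follow in a few lines. Third, we determine exactly the spaces on which the original statement holds.

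**Keywords:** kernel mean embedding, maximum mean discrepancy, characteristic kernel, weak convergence, tightness

## 1. Introduction

A kernel $k$ is characteristic if its MMD separates probability measures. Algorithms that minimize an MMD usually need more: a sequence that approaches its target in MMD should also converge to it weakly. When the two modes of convergence coincide, one says that $k$ *metrizes weak convergence*. The following description of such kernels is Theorem 12 of Simon-Gabriel and Schölkopf (2018). We regard it as the main theorem of that paper, and we neither use nor revisit its results on duality and Schwartz-distributions.

**Claim 1 (False in General)** *Let $k$ be a bounded kernel on a locally compact Hausdorff space. Then $k$ metrizes weak convergence if and only if (iff) $k$ is continuous and characteristic.*

The "if" part fails on non-compact spaces, because mass can escape to infinity without the MMD noticing. Simon-Gabriel et al. (2023) showed this and proved two correct statements. Claim 1 holds on compact spaces. On non-compact spaces, if all RKHS functions vanish at infinity, it holds with "characteristic" replaced by "integrally strictly positive definite". Their proofs are the simplest that we know of, and they leave the characterization for general bounded kernels open.

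Our first contribution is a characterization for all bounded kernels. A kernel is characteristic iff every non-zero signed measure gives a positive integral to some function of the form "RKHS function plus constant". We ask in addition that this function be *non-positive outside a compact set*. With this change, Claim 1 becomes true (Theorem 3).

Our second contribution is the proof. One direction rests on a one-sided inequality for vague limits, the other on a projection onto a convex cone. The argument treats compact and non-compact spaces together. It needs no universality, no product measures and no explicit construction of escaping mass.

Our third contribution shows that a change of statement is unavoidable: on a non-compact space, Claim 1 is either false or vacuous (Proposition 6).

Section 2 gives counterexamples to Claim 1 and introduces the corrected condition. Section 3 proves the theorem and Section 4 derives its consequences. Section 5 compares our proof with earlier ones.

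### 1.1. Definitions and Notations

Throughout, $\mathcal X$ is a non-empty locally compact Hausdorff space. We write $\mathscr C_b$, $\mathscr C_0$ and $\mathscr C_c$ for the real continuous functions on $\mathcal X$ that are bounded, vanish at infinity and have compact support, respectively. All measures are real, finite, regular Borel measures. The signed ones form $\mathcal M_f$, the non-negative ones $\mathcal M_+$ and the probability measures $\mathscr P$. We write $\mu=\mu_+-\mu_-$ for the Jordan decomposition and $\mu(f):=\int f\,\mathrm d\mu$. A net $P_\alpha$ in $\mathscr P$ *converges weakly* to $P\in\mathscr P$ if $P_\alpha(g)\to P(g)$ for all $g\in\mathscr C_b$.

The kernel $k$ is a bounded positive definite function, real or complex, with RKHS $\mathscr H_k$. For the MMD to be defined on $\mathscr P$ at all, the functions of $\mathscr H_k$ must be integrable for every $P\in\mathscr P$. This is understood throughout, and it is automatic if $k$ is continuous. Since $|f(x)|\le\|f\|_k\sqrt{k(x,x)}$, each $\mu\in\mathcal M_f$ has a unique embedding $\Phi_k(\mu)\in\mathscr H_k$ such that $\langle f,\Phi_k(\mu)\rangle_k=\mu(f)$ for all $f\in\mathscr H_k$. We put $\|\mu\|_k:=\|\Phi_k(\mu)\|_k$ and say that $k$

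- is *characteristic* if $\Phi_k$ is injective on $\mathscr P$;
- is *integrally strictly positive definite* ($\int$s.p.d.) if $\Phi_k$ is injective on $\mathcal M_f$;
- *metrizes weak convergence* if, for all nets $P_\alpha$ in $\mathscr P$ and all $P\in\mathscr P$, we have $\|P_\alpha-P\|_k\to0$ iff $P_\alpha\to P$ weakly.

It is convenient to record the mass of a measure next to its embedding. Let $E:=\mathscr H_k\oplus\mathbb R$ be the real Hilbert space with inner product $\langle(f,c),(f',c')\rangle:=\operatorname{Re}\langle f,f'\rangle_k+cc'$, and define

$$\Psi(\mu):=\big(\Phi_k(\mu),\,\mu(\mathcal X)\big),\qquad \psi(x):=\Psi(\delta_x)=\big(k(.,x),\,1\big).$$

The map $\psi$ is bounded. It is continuous iff $k$ is, because $k(x,y)=\langle k(.,y),k(.,x)\rangle_k$ and $\|\psi(x)-\psi(y)\|^2=k(x,x)+k(y,y)-2\operatorname{Re}k(x,y)$.

Each $u=(f,c)\in E$ defines a *test function* $h_u(x):=\langle u,\psi(x)\rangle=\operatorname{Re}f(x)+c$. By construction, for $\mu\in\mathcal M_f$ and $P,Q\in\mathscr P$,

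$$\mu(h_u)=\langle u,\Psi(\mu)\rangle\qquad\text{and}\qquad\|P-Q\|_k=\|\Psi(P)-\Psi(Q)\|.\tag{1}$$

Appendix B states the textbook facts that we use.

## 2. Characteristic and Tightly Characteristic Kernels

We first recall why Claim 1 fails. Neither of the following examples is new in kind (see Section 5.1).

**Example 1** On $\mathcal X=\{0,1,2,\dots\}$, let $k(i,j)=1$ if $i=j\ge1$ and $k(i,j)=0$ otherwise. Then $\|\mu\|_k^2=\sum_{i\ge1}\mu(\{i\})^2$. A probability measure is determined by its weights on $\{1,2,\dots\}$, so this bounded continuous kernel is characteristic. If $P_n$ is uniform on $\{1,\dots,n\}$, then $\|P_n-\delta_0\|_k^2=1/n\to0$. But $P_n(\{0\})=0$ for all $n$, so $P_n$ does not converge weakly to $\delta_0$.

**Example 2** On $\mathcal X=\mathbb R$, let $k(x,y)=\sum_{j\ge1}2^{-j}\cos(q_j(x-y))$, where $(q_j)$ enumerates $\mathbb Q$. Then $\|\mu\|_k^2=\sum_j2^{-j}|\hat\mu(q_j)|^2$. The Fourier transform $\hat\mu$ is continuous and determines $\mu$, so this bounded continuous kernel is even $\int$s.p.d. For $x_n=2\pi\,n!$, each term $|e^{iq_jx_n}-1|^2$ is at most $4$ and vanishes for large $n$. Hence $\|\delta_{x_n}-\delta_0\|_k\to0$, although $x_n\to\infty$.

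Example 2 also contradicts Lemma 20 of Simon-Gabriel and Schölkopf (2018), on which their proof of Claim 1 rests. The last step in the proof of that lemma uses $\mu_\alpha(f)\to\mu(f)$ for $f\in\mathscr C_c$, whereas the hypothesis gives this only for $f\in\mathscr H_k$.

In both examples, mass located far away imitates mass located at $0$. A function that is positive at $0$ and non-positive far away would tell the two apart. This suggests the following definition.

**Definition 2 (Tight Witness)** *A* witness *of $\mu\in\mathcal M_f$ is a test function $h$ with $\mu(h)>0$. It is* tight *if $h\le0$ outside some compact set. The kernel $k$ is* tightly characteristic *if every non-zero $\mu\in\mathcal M_f$ has a tight witness.*

A non-zero measure of mass $0$ is a multiple of the difference of two distinct probability measures. Together with (1), this gives

$$k\text{ is characteristic}\iff\Psi\text{ is injective on }\mathcal M_f\iff\text{every }\mu\neq0\text{ has a witness}.\tag{2}$$

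So the two notions differ only in the sign constraint at infinity.

## 3. When Does $k$ Metrize Weak Convergence?

**Theorem 3 (Metrization)** *Let $k$ be a bounded kernel on a locally compact Hausdorff space. Then $k$ metrizes weak convergence iff $k$ is continuous and tightly characteristic.*

**Proof** Steps 1 and 2 give the "if" part. Steps 1 and 3 give the "only if" part.

*Step 1: weak convergence implies MMD convergence iff $k$ is continuous.*

The map $x\mapsto\delta_x$ is weakly continuous. So if weak convergence implies MMD convergence, then $\psi$ is continuous, and so is $k$.

Conversely, let $k$ be continuous, let $P_\alpha\to P$ weakly and fix $\epsilon>0$. Choose a compact $K$ with $\int_{\mathcal X\setminus K}\|\psi\|\,\mathrm dP\le\epsilon$. Let $\Pi$ be the orthogonal projection onto the span of a finite $\epsilon$-net of the compact set $\psi(K)$. Then $r:=\|\psi-\Pi\psi\|$ lies in $\mathscr C_b$ and $P(r)\le2\epsilon$. Testing against unit vectors in (1) gives $\|\Psi(Q)-\Pi\Psi(Q)\|\le Q(r)$ for all $Q\in\mathscr P$. Hence

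$$\|P_\alpha-P\|_k\le\|\Pi\Psi(P_\alpha-P)\|+P_\alpha(r)+P(r).$$

In an orthonormal basis $(e_i)$ of the range of $\Pi$, the vector in the first term has the finitely many coordinates $(P_\alpha-P)(h_{e_i})$, which tend to $0$. So $\limsup_\alpha\|P_\alpha-P\|_k\le4\epsilon$.

*Step 2: if $k$ is continuous and tightly characteristic, then MMD convergence implies weak convergence.*

Let $\|P_\alpha-P\|_k\to0$. It suffices to find a subnet that converges weakly to $P$, since the argument applies equally to every subnet. By Banach–Alaoglu, we may thus assume that $P_\alpha$ converges pointwise on $\mathscr C_0$ to some $\nu\in\mathcal M_+$. Then

$$\limsup_\alpha P_\alpha(g)\le\nu(g)\quad\text{for every }g\in\mathscr C_b\text{ that is}\le0\text{ outside a compact set }K.\tag{3}$$

Indeed, take $\chi\in\mathscr C_c$ with $\mathbb 1_K\le\chi\le1$. Since $g\le\chi g$, the left-hand side is at most $\nu(\chi g)\le\nu(g)+\|g\|_\infty\,\nu(\mathcal X\setminus K)$. Enlarging $K$ makes the last term arbitrarily small.

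For a test function $h$, (1) gives $P_\alpha(h)\to P(h)$. So (3) shows that $P-\nu$ has no tight witness, and therefore $\nu=P$. For any $g\in\mathscr C_b$, applying (3) to the two non-positive functions $\pm g-\|g\|_\infty$ now yields $P_\alpha(g)\to P(g)$.

*Step 3: if some $\mu\ne0$ has no tight witness, then MMD convergence does not imply weak convergence.*

Choose $g\in\mathscr C_c$ with $\mu(g)\ne0$, let $K$ be its support, and consider the closed convex cone

$$C:=\overline{\{\Psi(\rho):\rho\in\mathcal M_+,\ \rho(K)=0\}}\subset E.$$

Let $u$ be $\Psi(\mu)$ minus its projection onto $C$. Then $\langle u,.\rangle\le0$ on $C$ and $\mu(h_u)=\langle u,\Psi(\mu)\rangle=\|u\|^2$. As $\psi(x)\in C$ for $x\notin K$, we have $h_u\le0$ outside $K$. Since $\mu$ has no tight witness, $u=0$.

So there are $\rho_n\in\mathcal M_+$ with $\rho_n(K)=0$ and $\Psi(\rho_n)\to\Psi(\mu)$, that is,

$$\Psi(\mu_-+\rho_n)\longrightarrow\Psi(\mu_+).$$

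In particular, the masses $m_n$ of $\mu_-+\rho_n$ tend to $m:=\mu_+(\mathcal X)$. Thus $m\ge\mu_-(\mathcal X)$, and $\mu\ne0$ forces $m>0$. The probability measures $P_n:=(\mu_-+\rho_n)/m_n$, defined for large $n$, therefore converge in MMD to $P:=\mu_+/m$. But $\rho_n(g)=0$, so $P(g)-P_n(g)\to\mu(g)/m\ne0$. ■

Step 3 produces a sequence. For continuous kernels it therefore makes no difference whether metrization is defined with nets or with sequences. If $\mathcal X$ is first countable, sequences also suffice to obtain continuity in Step 1.

## 4. Special Classes of Spaces and Kernels

We now recover the known characterizations from Theorem 3, and then look at cases that they do not cover.

### 4.1. Compact Spaces and Kernels Vanishing at Infinity

Both corollaries below are results of Simon-Gabriel et al. (2023). The second is their main theorem.

**Corollary 4** *The "only if" part of Claim 1 always holds. If $\mathcal X$ is compact, so does the "if" part.*

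**Proof** Tight witnesses are witnesses, and on a compact space all witnesses are tight. Apply (2) and Theorem 3. ■

**Corollary 5** *Suppose that $\mathcal X$ is not compact and that all functions of $\mathscr H_k$ vanish at infinity. Then $k$ metrizes weak convergence iff it is continuous and $\int$s.p.d.*

**Proof** By Theorem 3, it suffices to show that $k$ is $\int$s.p.d. iff it is tightly characteristic. If $f:=\Phi_k(\mu)\ne0$, then $\mu(f)=\|f\|_k^2>0$, so $\operatorname{Re}f-\epsilon$ is a tight witness of $\mu$ for small $\epsilon>0$.

Conversely, let $\mu\ne0$ satisfy $\Phi_k(\mu)=0$, with its sign chosen so that $\mu(\mathcal X)\ge0$. If a test function $h=\operatorname{Re}f+c$ is non-positive outside a compact set, then $c\le0$, so $\mu(h)=c\,\mu(\mathcal X)\le0$. Thus $\mu$ has no tight witness. ■

### 4.2. General Bounded Kernels

The next example shows that the criterion can be checked by hand beyond Corollary 5, and that its one-sided nature matters.

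**Example 3** Let $\mathcal X=(0,3)$. Let $k_+$ and $k_-$ be the kernels on $\mathcal X$ of the closed subspaces

$$\mathscr H_\pm:=\big\{f\in H^1([0,3]):\ f(0)-f(1)=\pm\big(f(3)-f(2)\big)\big\}$$

of the real Sobolev space $H^1([0,3])$. Both kernels are bounded and continuous, because the Sobolev unit ball is uniformly bounded and equicontinuous. Both spaces contain the constants, so they coincide with their spaces of test functions.

Given $\mu\ne0$, choose a smooth $g\in\mathscr C_c$ with $\mu(g)>0$ and reals $a,b$ with $a-g(1)=\pm(b-g(2))$. For $0<\epsilon<1$, the function

$$h(x):=g(x)+a\max\Big(0,1-\frac x\epsilon\Big)+b\max\Big(0,1-\frac{3-x}\epsilon\Big)$$

lies in $\mathscr H_\pm$. By dominated convergence, $\mu(h)>0$ for small $\epsilon$. So both kernels are $\int$s.p.d.

With the sign $+$, we can take $a,b<0$. Then $h$ is tight, so $k_+$ metrizes weak convergence. This cannot be obtained from density in $\mathscr C_0$, because every $f\in\mathscr H_+\cap\mathscr C_0$ satisfies $f(1)=f(2)$.

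With the sign $-$, every test function satisfies $h(1)+h(2)=h(0)+h(3)$. So $\delta_1+\delta_2$ has no tight witness, and $k_-$ does not metrize weak convergence.

Such failures occur on every non-compact space where the question arises. We prove this in Appendix A.

**Proposition 6** *Suppose that $\mathcal X$ is not compact and carries a bounded, continuous, characteristic kernel. Then it carries a bounded, continuous, $\int$s.p.d. kernel that does not metrize weak convergence.*

Together with Corollary 4, this settles the range of validity of Claim 1. It holds on $\mathcal X$ iff $\mathcal X$ is compact or carries no bounded, continuous, characteristic kernel at all.

## 5. Conclusion

We compare our argument with the literature, credit the ideas that it borrows, and close with an open problem.

### 5.1. Related Literature

The metrization question goes back to Guilbart (1978). Sriperumbudur et al. (2010) and Sriperumbudur (2016) gave sufficient conditions, and the latter proved the "if" part of Corollary 5 on locally compact Polish spaces.

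The closest work is Simon-Gabriel et al. (2023), to whom the refutation of Claim 1 is due. Example 1 is a discrete variant of their construction. They also exhibit $\int$s.p.d. kernels that do not metrize weak convergence, and point to an earlier construction by Guilbart. Proposition 6 gives this phenomenon under the weakest possible assumption on $\mathcal X$. To our recollection, an almost periodic counterexample like Example 2 appears in Modeste and Dombry (2024).

Table 1 compares their proofs of Corollaries 4 and 5 with ours. The largest saving is in the necessity direction, where the projection supplies the escaping mass without any estimate on the kernel. For sufficiency, their density argument is also brief once its cited results are granted. Ours does without those results and without any decay assumption.

| Task | Simon-Gabriel et al. (2023) | This paper |
|---|---|---|
| Weak ⇒ MMD | Weak continuity of products of measures, cited from Berg et al. (1984) | A finite-rank projection |
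| MMD ⇒ weak | Duality of universal and characteristic kernels, two cited results on equicontinuity, and the cited equality of the vague and weak topologies on $\mathscr P$ | Banach–Alaoglu and inequality (3) |
| Necessity | Lemmas on compact neighborhoods and on diffusing sequences, a case distinction, and the Portmanteau theorem | A projection onto a cone |
| Compact $\mathcal X$ | A separate reduction through Theorem 8 of the 2018 paper | No separate argument |
| Kernels covered | $\mathscr H_k$ vanishes at infinity, or $\mathcal X$ is compact | All bounded kernels |

Table 1: Ingredients of the two proofs. The middle column follows arXiv:2006.09268.

Several ingredients of our proof have antecedents.

- The mass coordinate of $\Psi$ is the passage from $k$ to $k+1$ in Simon-Gabriel and Schölkopf (2018). Step 1 reproves their Lemma 10 for probability measures. We keep their Dirac argument and replace product measures by a standard finite-rank approximation.
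- Approaching $\mu_+$ by $\mu_-$ plus remote mass is the idea of Simon-Gabriel et al. (2023). We obtain the remote mass from the Hilbert space form of Farkas' lemma.
- Combining compactness with separation, as in Step 2, is classical. Wynne and Duncan (2022) and Barp et al. (2024) treat tight sequences in MMD, and the same pattern underlies Korovkin-type theorems (see Altomare, 2010).
- One-sided bounds on RKHS functions have been used to enforce tightness by Gorham and Mackey (2017), through coercive functions, and by Barp et al. (2024), through functions that "$P$-dominate indicators". They give sufficient conditions for a fixed target $P$.

To our knowledge, the condition of Definition 2 and the equivalence in Theorem 3 have not appeared before.

### 5.2. Future Work and Closing Remarks

Claim 1 cannot be proved as stated. After one change, namely that witnesses be non-positive near infinity, it holds for every bounded kernel on every locally compact Hausdorff space, and its proof becomes short. Local compactness enters through the compactly supported functions of Steps 2 and 3 and through the limit $\nu$. These tools are unavailable in infinite-dimensional Banach spaces, so our argument does not settle the corresponding question on general Polish spaces.

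## Appendix A. Proof of Proposition 6

Let $k$ be bounded, continuous and characteristic. For an orthogonal projection $\Pi$ of $E$, define the bounded continuous kernel $\kappa(x,y):=\langle\Pi\psi(x),\Pi\psi(y)\rangle$. Applying (1) twice gives

$$\|\mu\|_\kappa^2=\iint\kappa(x,y)\,\mathrm d\mu(y)\,\mathrm d\mu(x)=\|\Pi\Psi(\mu)\|^2.\tag{4}$$

If $k$ does not metrize weak convergence, let $\Pi$ be the identity. Then $\kappa$ is $\int$s.p.d. by (2), and it has the same MMD as $k$ on $\mathscr P$, so we are done.

Otherwise, $k$ is tightly characteristic by Theorem 3. Take a net $x_\alpha$ that eventually leaves every compact set. Since $\psi$ is bounded, we may pass to a subnet along which $\psi(x_\alpha)$ converges weakly in $E$ to some $v$. The last coordinate of $v$ is $1$.

If $v=\Psi(\mu)$ for some $\mu\in\mathcal M_f$, then $\mu\ne0$ and $\mu(h)=\lim_\alpha h(x_\alpha)$ for every test function $h$. So $\mu$ would have no tight witness, which is impossible. Hence $v\notin\Psi(\mathcal M_f)$.

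Fix $z\in\mathcal X$, put $w:=v-\psi(z)\notin\Psi(\mathcal M_f)$, and let $\Pi$ project onto $w^\perp$. If $\|\mu\|_\kappa=0$, then $\Psi(\mu)\in\mathbb Rw$ by (4). This forces $\Psi(\mu)=0$, and then $\mu=0$ by (2). So $\kappa$ is $\int$s.p.d.

Finally, $\Pi v=\Pi\psi(z)$ gives $\kappa(x_\alpha,y)\to\kappa(z,y)$ for every $y$. Every function of $\mathscr H_\kappa$ is a uniform limit of linear combinations of the functions $\kappa(.,y)$. Therefore $h(x_\alpha)\to h(z)$ for every test function $h$ of $\kappa$, and $\delta_z$ has no tight witness for $\kappa$. By Theorem 3, $\kappa$ does not metrize weak convergence. ■

## Appendix B. Background Material

Beyond the definition of an RKHS and basic Hilbert space geometry, the proof of Theorem 3 uses the following facts. For the first three, see for example Folland (1999).

- **Urysohn.** For every compact $K\subset\mathcal X$ there is $\chi\in\mathscr C_c$ with $\mathbb 1_K\le\chi\le1$.
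- **Riesz–Markov–Kakutani.** Integration identifies $\mathcal M_f$ with the dual of $\mathscr C_0$, and $\mathcal M_+$ with its positive functionals. As $\mathscr C_c$ is dense in $\mathscr C_0$, a measure that vanishes on $\mathscr C_c$ is zero.
- **Banach–Alaoglu.** A bounded net in the dual of a normed space has a subnet that converges pointwise to an element of that dual. In particular, every net in $\mathscr P$ has a subnet that converges pointwise on $\mathscr C_0$ to an element of $\mathcal M_+$.
- **Projection onto a cone.** Let $C$ be a non-empty closed convex cone in a real Hilbert space. Every $z$ has a nearest point $p\in C$, and $u:=z-p$ satisfies $\langle u,v-p\rangle\le0$ for all $v\in C$. Taking $v=0$ and $v=2p$ gives $\langle u,p\rangle=0$. Hence $\langle u,.\rangle\le0$ on $C$ and $\langle u,z\rangle=\|u\|^2$.

## References

F. Altomare. Korovkin-type theorems and approximation by positive linear operators. arXiv:1009.2601, 2010.

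A. Barp, C.-J. Simon-Gabriel, M. Girolami, and L. Mackey. Targeted separation and convergence with kernel discrepancies. *Journal of Machine Learning Research*, 25, 2024. arXiv:2209.12835.

C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

G. B. Folland. *Real Analysis*. Wiley, second edition, 1999.

J. Gorham and L. Mackey. Measuring sample quality with kernels. In *International Conference on Machine Learning*, 2017.

C. Guilbart. *Etude des Produits Scalaires sur l'Espace des Mesures: Estimation par Projections*. PhD thesis, Université des Sciences et Techniques de Lille, 1978.

T. Modeste and C. Dombry. Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *Journal of Machine Learning Research*, 25(237):1–39, 2024.

C.-J. Simon-Gabriel and B. Schölkopf. Kernel distribution embeddings: Universal kernels, characteristic kernels and kernel metrics on distributions. *Journal of Machine Learning Research*, 19:1–29, 2018.

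C.-J. Simon-Gabriel, A. Barp, B. Schölkopf, and L. Mackey. Metrizing weak convergence with maximum mean discrepancies. *Journal of Machine Learning Research*, 24(184):1–20, 2023. arXiv:2006.09268.

B. K. Sriperumbudur. On the optimal estimation of probability measures in weak and strong topologies. *Bernoulli*, 22(3):1839–1893, 2016.

B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. R. G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research*, 11:1517–1561, 2010.

G. Wynne and A. B. Duncan. A kernel two-sample test for functional data. *Journal of Machine Learning Research*, 23, 2022. arXiv:2008.11095.
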